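\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\sn}[1]{\|#1\|_\infty}

\begin{document}

\begin{center}
\LARGE{Oracle Factor Scores from Ranks in\\ High-Dimensional Gaussian Copula Factor Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gaussian copula factor models score $n$ subjects on latent traits using $p$ variables of mixed type. Each new variable is informative about the scores, but it also brings its own loadings and its own unknown marginal distribution. Even with parametric margins, normal approximations for maximum likelihood scores have been obtained under the restriction $p=o(n^2)$. We show that the real limit on $p$ is exponential in $n$. We assume a fixed and known number of factors, bounded and pervasive loadings, mild moment conditions on the scores, and margins that are arbitrary apart from being uniformly nondegenerate. If $\log p=o(n)$ and $p/(\log n)^3\to\infty$, an estimator computed from the ranks recovers each bounded score, up to one common affine map, with the same first-order error as an oracle who knows every loading and every margin. It also reproduces the oracle's posterior distribution. Without the upper limit on $p$, the minimax error lies between constant multiples of $p^{-1/2}+e^{-Cn}$ and $p^{-1/2}+e^{-cn}$. The lower bound is a worst case over the scores and uses binary margins.
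\end{abstract}

\section{Introduction}

A factor model is often fitted in order to measure something: the ability of a student, the activity of a pathway in a tumor, the political risk of a country. For data on mixed scales, \citet{murray} introduced the Gaussian copula factor model, which can be written
\begin{equation}
y_{ij}=g_j(z_{ij}),\qquad z_{ij}=\lambda_j'\eta_i+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p.\label{eq:model}
\end{equation}
Here $\eta_i\in\R^k$ is the factor score of subject $i$, $\lambda_j\in\R^k$ holds the loadings of variable $j$, the $\epsilon_{ij}$ are independent $N(0,1)$, and each $g_j$ is an unknown nondecreasing function. Binary, ordinal, count, continuous and zero-inflated variables are all covered. Murray et al.\ eliminate the $g_j$ through the extended rank likelihood of \citet{hoff} and prove posterior consistency for the copula correlation matrix when $p$ is fixed. They ask how much efficiency is lost by using only ranks, and in their application they use the fitted scores to order countries by risk.

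Scores behave differently from correlations. A score can be measured accurately only by increasing $p$, while $n$ is often limited by cost or by the number of subjects in existence. As $p$ grows, the pairs $(\lambda_j,g_j)$ become incidental parameters in the sense of \citet{ns}. Each is infinite dimensional and each is seen through only $n$ observations. The errors made in estimating them leave a bias in the scores which does not average out over variables. It is therefore natural to expect that further variables stop helping once $p$ exceeds a small power of $n$.

We show that they continue to help until $p$ is exponential in $n$. Under the conditions of Section 2, and for $p$ between $(\log n)^3$ and $e^{o(n)}$, ranks measure a score to first order as precisely as the raw data would if all loadings and margins were known. Scores are compared up to a common affine map, which the data cannot determine. In the worst case no method maintains even the oracle's rate once $\log p$ exceeds a constant multiple of $n$. Our estimator is constructed for this purpose. We make no claim that the posterior of Murray et al.\ has the same property.

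Section 2 gives the assumptions, reviews earlier work and states the results. Section 3 constructs the estimator, and Section 4 discusses limitations. Proofs are in the appendices.

\section{Factor scores in the Gaussian copula factor model}

We condition on the scores $H=(\eta_1,\dots,\eta_n)'$ and take $k$ to be fixed and known. For $K\ge1$, let $\cP=\cP(n,p,K)$ be the set of parameters in \eqref{eq:model} satisfying
\begin{itemize}
\item[(A1)] $n^{-1}\sum_i|\eta_i|^4\le K$ and $n^{-1}\sum_i(\eta_i-\bar\eta)(\eta_i-\bar\eta)'\succeq I/K$;
\item[(A2)] $\max_j|\lambda_j|\le K$ and $p^{-1}\sum_j\lambda_j\lambda_j'\succeq I/K$;
\item[(A3)] $g_j(-K)<g_j(K)$ for every $j$.
\end{itemize}
When the scores are independent $N(0,I)$, as in \citet{murray}, (A1) holds almost surely for all large $n$ if $K>k(k+2)$. Condition (A3) excludes variables that are almost constant. Nothing else is asked of the margins. They may have any number of atoms, and we need not know which are discrete.

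An invertible affine transformation of the scores can be absorbed into $(\lambda_j,g_j)$. The scores are therefore estimable only up to such a map.

Our benchmark is an oracle who knows every $\lambda_j$ and $g_j$. The oracle's likelihood for $\eta_i$ involves only row $i$ of the data. The log likelihood gradient from variable $j$, and the average Fisher information, are
\begin{equation}
s_{ij}=\lambda_jE(\epsilon_{ij}\mid y_{ij}),\qquad \cI_i=\frac1p\sum_{j=1}^pE(s_{ij}s_{ij}').
\end{equation}
By (A3), $y_{ij}$ reveals on which side of some point of $[-K,K]$ the variable $z_{ij}$ lies. Together with (A2), this bounds the eigenvalues of $\cI_i$ away from $0$ and $\infty$ whenever $\eta_i$ is bounded.

\subsection{Relationship to existing results}

The efficiency results of \citet{hnw} and \citet{segers} for ranks in Gaussian copulas concern the correlation matrix, with fixed $p$ and continuous margins. \citet{fanjoe} study the consistency of proxies for the latent variables of factor copulas as the dimension grows.

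Distribution theory for scores is well developed when the link functions are specified. In approximate linear factor models, principal component scores are asymptotically normal if $p=o(n^2)$ \citep{bai}. For generalized factor models see \citet{clz}, \citet{wang}, \citet{huanggu} and \citet{cuixu}. The last of these obtains the oracle rate for maximum likelihood scores when $p=O(n^2)$, and asymptotic normality when $p=o(n^2)$. This is where a bias of order $1/n$ meets a standard error of order $p^{-1/2}$.

The closest methods come from panel data, where a panel unit corresponds to one of our variables and a period to a subject. Building on projected scores \citep{wl} and higher-order influence functions \citep{robins}, \citet{bjw} construct estimating equations that are orthogonal to the incidental parameters to any fixed order $q$. In our notation this allows $p=o(n^q)$, for a parametric likelihood and a low-dimensional target. \citet{dw} study indefinitely iterated corrections, and \citet{bdpw} obtain exponentially decaying bias for average effects. We take from this literature the idea of correcting to high order with sample splitting. In \eqref{eq:model}, however, every unit has its own unknown link, and there are no observed regressors. The regressors are the $nk$ unknown scores themselves, so the correction has to remain stable when computed from inexact scores.

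\subsection{Unknown margins and loadings}

Call an estimator \emph{rank-based} if it uses the data only through the comparisons $\ind{y_{ij}<y_{i'j}}$. This is the information retained by the extended rank likelihood. Random splitting of rows and columns is allowed, and tuning constants may depend on $k$ and $K$.

\begin{thm}\label{thm:oracle}
Let $n\to\infty$ and let $p=p_n$ satisfy $p/(\log n)^3\to\infty$ and $(\log p)/n\to0$. There are rank-based estimators $\hat\eta_i$ and $\hat\cI_i$ with the following property. Along any sequence of parameters in $\cP$ there are random invertible affine maps $\cA x=Ax+a$, not depending on $i$, such that for every $R<\infty$ and every sequence of subjects $i$ with $|\eta_i|\le R$,
\begin{equation}
\sqrt p\,(\cA\hat\eta_i-\eta_i)=\cI_i^{-1}\frac1{\sqrt p}\sum_{j=1}^ps_{ij}+o_P(1),\qquad
A\hat\cI_i^{-1}A'=\cI_i^{-1}+o_P(1).\label{eq:main}
\end{equation}
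\end{thm}

The proof is in Appendix A. The first expansion in \eqref{eq:main} is that of the oracle's maximum likelihood estimator. For finitely many such subjects the vectors $(p\cI_i)^{1/2}(\cA\hat\eta_i-\eta_i)$ converge to independent standard normals. The map $\cA$ drops out of affine invariant summaries. With one factor, for example, the delta method gives intervals of oracle length for $(\eta_i-\eta_1)/(\eta_2-\eta_1)$, the position of a subject on the scale set by two well separated reference subjects.

The theorem also has a Bayesian reading, proved in Appendix B.

\begin{cor}\label{cor:post}
In the setting of Theorem \ref{thm:oracle}, consider the oracle's posterior for $\eta_i$ under the $N(0,I)$ prior. Its total variation distance from the image under $\cA$ of the rank-based distribution $N(\hat\eta_i,(p\hat\cI_i)^{-1})$ tends to zero in probability.
\end{cor}

To describe what happens for still larger $p$, define
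\[
d_R(\hat H,H)^2=\inf_{\cA\ \mathrm{affine}}\ \frac1n\sum_{i:\,|\eta_i|\le R}|\cA\hat\eta_i-\eta_i|^2 .
\]

\begin{thm}\label{thm:rate}
Fix $R\ge2$, and let $K$ be sufficiently large in terms of $k$. There are positive constants $c,C$, depending only on $k,K,R$, for which the following hold.
\begin{itemize}
\item[(a)] If $n\to\infty$ and $p/(\log n)^3\to\infty$, a rank-based estimator satisfies $d_R(\hat H,H)=O_P(p^{-1/2}+e^{-cn})$ uniformly over $\cP$.
\item[(b)] For all large $n$ and all $p\ge k$, every estimator based on the full data satisfies
\[
\sup_{\cP}P\{d_R(\hat H,H)\ge c\,(p^{-1/2}+e^{-Cn})\}\ge1/2 .
\]
This remains true when it is known that $g_j(z)=\ind{z>0}$ for all $j$.
\end{itemize}
\end{thm}

The proof is in Appendix C. Thus, for $p\gg(\log n)^3$, a number of subjects of order $\log p$ is both necessary and sufficient to attain the rate $p^{-1/2}$ uniformly over $\cP$.

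\section{Construction of the estimator}

There are two tuning constants, a large radius $R$ and a small mass $\delta$. The other constants in this section ($C_1,c_1,n_0,\varepsilon_0$) depend only on $k,K,R,\delta$ and are chosen in Appendix A. We use the convex loss $\ell(x,b)=\int_0^x\Phi(w)\,dw-bx$.

\subsection{Coarsening the margins}

Consider one variable and drop the index $j$. Let $\hat F$ be the empirical cdf of its values on a set $\cC$ of subjects. Starting from $y^{(0)}=-\infty$, put
\[
y^{(m)}=\min\{y:\hat F(y)\ge\hat F(y^{(m-1)})+\delta\},
\]
and let $M\le1/\delta$ be the last index with $\hat F(y^{(M)})\le1-\delta$. The coarsened response $c_i=\#\{1\le m\le M:y_i>y^{(m)}\}$ is rank-based. Given the observations in $\cC$, the remaining $c_i$ follow an ordinal probit model exactly:
\begin{equation}
P(c_i=m)=\pi_m(\eta_i,\theta)=\Phi(\tau_{m+1}-\lambda'\eta_i)-\Phi(\tau_m-\lambda'\eta_i).\label{eq:probit}
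\end{equation}
Here $\tau_m=\sup\{z:g(z)\le y^{(m)}\}$ for $1\le m\le M$, $\tau_0=-\infty$, $\tau_{M+1}=\infty$ and $\theta=(\lambda,\tau_1,\dots,\tau_M)$. Let $\Theta_M$ be the compact convex set on which $|\lambda|\le C_1$, and $|\tau_m|\le C_1$ and $\tau_{m+1}-\tau_m\ge\delta$ for $1\le m\le M$.

\subsection{A corrected estimating function}\label{sec:one}

Suppose that working scores $\tilde H=(\tilde\eta_i)_{i\in\cW}$ are available for a set $\cW$ of subjects, divided into folds $\cW_1,\dots,\cW_5$. Each fold contains disjoint blocks $\cD_1,\dots,\cD_D$, specified in Section \ref{sec:upd}. For each variable and each \emph{rotation} $r=1,\dots,5$ (indices modulo 5) we take the following steps.

\textbf{Cutpoints:} Coarsen the variable using $\cC=\cW_r$. If $M=0$, set all the outputs below to zero.

\textbf{Nuisance parameters:} Let $\hat\theta$ minimize $\sum_{i\in\cW_{r+1}}\sum_{m=1}^M\ell(\lambda'\tilde\eta_i-\tau_m,\ind{c_i\ge m})$ over $\Theta_M$.

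\textbf{Projection:} Let $u_i$ and $v_i$ be the gradients of $\log\pi_{c_i}$ in $\eta$ and in $\theta$, evaluated at $(\tilde\eta_i,\hat\theta)$. Let $U_i,B_i,V_i$ be the expectations of $u_iu_i'$, $u_iv_i'$, $v_iv_i'$ under these parameter values. Write $\bar v_\cS$ and $\bar V_\cS$ for averages over a set $\cS$. For $i$ in $\cS=\cS_r=\cW_{r+3}\cup\cW_{r+4}$ define
\begin{equation}
S_i=u_i-B_i\bar V_\cS^{-1}\bar v_\cS,\qquad
(Jh)_i=U_ih_i-B_i\bar V_\cS^{-1}\frac1{|\cS|}\sum_{l\in\cS}B_l'h_l ,\label{eq:SJ}
\end{equation}
where $h=(h_i)$ is an array of $k$-vectors.

\textbf{Bias correction:} On the blocks of $\cW_{r+2}$ compute $X_s=\bar V_{\cD_s}^{-1}\bar v_{\cD_s}$. Holding $\hat\theta$ fixed, let $f_i(t)$ and $\mu_s(t)$ be the expectations of $S_i$ and $X_s$ when \eqref{eq:probit} holds with parameters $(\tilde H,\hat\theta+t)$. These are known entire functions of $t$, and by construction
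\begin{equation}
f_i(t)=O(|t|^2),\qquad \mu_s(t)=t+O(|t|^2).\label{eq:orders}
\end{equation}
The bias we wish to remove is $f_i(\theta-\hat\theta)$. Any power series can be written as $f=f(0)+\sum_at_aQ_af$, where $t_aQ_af$ collects the monomials whose lowest-indexed variable is $t_a$. Define operators
\[
\cN_sf=\sum_a(\mu_{s,a}-t_a)Q_af,\qquad L_s(x)=\sum_ax_aQ_a(\mathrm{Id}+\cN_s)^{-1}.
\]
The inverse exists as a formal series because $\cN_s$ raises the order of vanishing at zero. Applying the operators to each coordinate of $f_i$, set
\begin{equation}
\psi_i=S_i-T_i(X_1,\dots,X_D),\qquad T_i(x_1,\dots,x_D)=\sum_{s=1}^D\{L_s(x_s)\cdots L_1(x_1)f_i\}(0).\label{eq:psi}
\end{equation}
From now on $\psi_i$, $U_i$ and $(Jh)_i$ are taken to be zero for $i\notin\cS_r$.

If every $\mu_s$ were the identity, $T_i$ would be the familiar estimate of a Taylor series by products of independent unbiased estimates \citep[see][]{kl}. Here no two blocks need have the same mean function, since their subjects have different scores. The factor $(\mathrm{Id}+\cN_s)^{-1}$ compensates for the nonlinearity of block $s$ at the moment that block is used. This lets the blocks after the first have bounded size, so that the order $D$ of the correction is proportional to $n$. Only Taylor coefficients of degree at most $D$ enter \eqref{eq:psi}, and for fixed $\delta$ there are polynomially many of these.

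\subsection{Starting values and updates}\label{sec:upd}

Let $\varepsilon_\nu=2^{-\nu}\varepsilon_0$, and let $N$ be the last index with $\varepsilon_N\ge(\log n)^{3/4}/\sqrt p$. Split the variables at random into a starting batch of size $q=\lceil(\log n)^2\rceil$, batches of sizes
\[
p_\nu=\lceil(N+1-\nu)^2(\log n)^{5/4}\varepsilon_\nu^{-2}\rceil,\qquad1\le\nu\le N,
\]
and a final batch. Since $\sum p_\nu=O(p/(\log n)^{1/4})$, the final batch has $(1-o(1))p$ variables.

\textbf{Starting values:} This step adapts one-bit matrix completion \citep{davenport}. Split the subjects at random into $q$ nearly equal groups. Coarsen starting variable $j$ on group $j$, and put $b_{ij}=\ind{c_{ij}\ge1}$. Let $\hat\Gamma$ minimize $\sum\ell(\gamma_{ij},b_{ij})$ over $n\times q$ matrices with nuclear norm at most $C_1\sqrt{nq}$ and $\sum\gamma_{ij}^4\le C_1nq$. Let $-\tilde\tau_j$ be its column means and $\hat\Gamma_c$ the column-centered matrix. Let $\tilde\lambda_j'$ be the rows of $\hat\Gamma_c'W/\sqrt n$, where $W$ holds the $k$ leading left singular vectors of $\hat\Gamma_c$. Put
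\begin{equation}
\tilde\eta_i\in\mathop{\rm argmin}_{|\eta|\le R+2}\ \frac1q\sum_j\ell(\tilde\lambda_j'\eta-\tilde\tau_j,b_{ij}),\qquad\cW=\{i:|\tilde\eta_i|\le R+1\}.\label{eq:start}
\end{equation}

\textbf{Folds and blocks:} Split $\cW$ at random into five nearly equal folds. From each fold extract $2\lfloor c_1n\rfloor$ disjoint $(k+1)$-tuples of subjects, each time choosing the remaining tuple whose vectors $(1,\tilde\eta_i')$ have the largest absolute determinant. Half of the tuples form $\cD_1$. The rest are grouped $n_0$ at a time into $\cD_2,\dots,\cD_D$, with leftovers dropped. Folds and blocks stay fixed afterwards.

\textbf{Updates:} For each later batch in turn, sum $\psi$, $J$ and $U_i$ over the five rotations, divide by two, and average over the variables in the batch. (Each subject lies in two of the sets $\cS_r$.) Call the results $\bar\psi$, $\hat J$ and $\hat U_i$. Let $\Pi$ be the orthogonal projection onto arrays of the form $(A\tilde\eta_i+a)_{i\in\cW}$, and replace $\tilde H$ by
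\begin{equation}
\tilde H^+=\tilde H+(\hat J+\Pi)^{-1}\bar\psi,\label{eq:update}
\end{equation}
making no move if the matrix is singular. The final batch gives $\hat\eta_i=\tilde\eta_i^+$ and $\hat\cI_i=\hat U_i$. Outside $\cW$ put $\hat\eta_i=0$ and $\hat\cI_i=I$. For Theorem \ref{thm:oracle} we let $R\to\infty$ and $\delta\to0$ sufficiently slowly.

\section{Discussion}

The case for copula factor models has rested on the hope that ignoring the margins costs little. For factor scores, under (A1)--(A3) and in the range of Theorem \ref{thm:oracle}, unknown margins and unknown loadings together cost nothing to first order. The restriction $p=o(n^2)$ is not intrinsic to the problem.

The results are asymptotic. The constants in the construction are conservative, and we have not assessed it numerically. The correction relies on Gaussian idiosyncratic errors and on the correct number of factors. The exponential lower bound uses tied scores and binary margins, and the limiting error may be much smaller for typical Gaussian scores or for continuous margins. Finally, Corollary \ref{cor:post} shows that the oracle posterior can be recovered from ranks, but it does not exhibit a prior that does so. Whether a hierarchical prior on the loadings achieves this under the extended rank likelihood remains open.

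\appendix

\section{Proof of Theorem 1}

The conclusions are affine equivariant. After enlarging $K$ and $R$ we may therefore assume that $n^{-1}\sum_ix_ix_i'=I$, where $x_i=(1,\eta_i')'$. Until Section \ref{sec:diag}, $R$ is fixed and large and $\delta$ is fixed and small. Positive constants $c,C$ depend only on $k,K,R,\delta$ and may change from line to line. All order symbols are uniform over $\cP$. For arrays, $\sn h=\max_i|h_i|$ and $\|h\|^2=\sum_i|h_i|^2$, and $\sn\cdot$ also denotes the induced operator norm.

\subsection{Coarsening}

\begin{lem}\label{lem:coarse}
Suppose $|\cC|^{-1}\sum_{i\in\cC}|\eta_i|^2\le11k$. There is an event $\cE$, determined by $(z_i)_{i\in\cC}$ and of probability at least $1-Ce^{-c|\cC|}$, on which:
\begin{itemize}
\item[(i)] $M\ge1$, and $|\tau_m|\le C$ and $\tau_{m+1}-\tau_m\ge\delta$ for $1\le m\le M$;
\item[(ii)] for $i\notin\cC$ with $|\eta_i|\le R$, and with the cutpoints held fixed,
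\[
E\{E(\epsilon_i\mid y_i)-E(\epsilon_i\mid c_i)\}^2\le\omega_R(\delta).
\]
\end{itemize}
The function $\omega_R$ depends only on $k,K,R$, and $\omega_R(\delta)\to0$ as $\delta\to0$.
\end{lem}

\begin{proof}
Let $\bar F$ be the average of the laws of $z_i$, $i\in\cC$. Its second moment is at most $1+11kK^2$. At least half of the means $\lambda'\eta_i$ are bounded by $K\sqrt{22k}$, so the density of $\bar F$ lies between $\frac12\phi(|z|+K\sqrt{22k})$ and $\frac12$. Let $\cE$ be the event that the empirical law of these $z_i$ is within $\delta/4$ of $\bar F$ on every half-line. Hoeffding's inequality at finitely many quantiles of $\bar F$ gives the probability bound.

The half-line $\{z:g(z)\le g(-K)\}$ contains $(-\infty,-K]$ and misses $[K,\infty)$. On $\cE$ its empirical mass is thus in $[\delta,1-\delta]$ when $\delta$ is small, so $M\ge1$. Each of the $M+1$ cells has empirical mass at least $\delta$, and hence $\bar F$-mass at least $\delta/2$. This gives (i).

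By construction each cell consists of one level set of $g$, its core, and at most two intervals of empirical mass below $\delta$, its fringes. Fringes have $\bar F$-mass at most $2\delta$. Fix $L>0$. For small $\delta$, a fringe meeting $[-L,L]$ has length at most $w=C_L\delta$, where $C_L$ depends only on $k,K,L$.

Let $h(z)$ be the mean of $z_i$ on the level set containing $z$, with $h(z)=z$ if that set is a point. Then $h(z_i)=E(z_i\mid y_i)$. Let $h_L$ be $h$ truncated to $[-L,L]$, and let $h^*$ be constant on each cell and equal to $h_L$ on its core. On cells of length at most $\sqrt w$ we have $|h_L-h^*|\le\sqrt w$. At most $2+2L/\sqrt w$ longer cells meet $[-L,L]$, and on them $h_L=h^*$ off the fringes. Hence
\[
E(h_L-h^*)^2\le w+4L^2\{P(|z_i|>L)+2w(2+2L/\sqrt w)\}.
\]
Both $E(h-h_L)^2$ and $L^2P(|z_i|>L)$ are at most $Ez_i^4/L^2$. Since $E(z_i\mid c_i)$ is the best approximation to $h(z_i)$ by a function of $c_i$, (ii) follows on letting $\delta\to0$ and then $L\to\infty$.
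\end{proof}

\subsection{Starting values}

\begin{lem}\label{lem:start}
With probability tending to one, $\cW\supseteq\{i:|\eta_i|\le R\}$. There is a random orthogonal matrix $O$, determined by the starting batch and the true parameters, such that $\max_{i\in\cW}|\tilde\eta_i-O\eta_i|=o_P(1)$.
\end{lem}

\begin{proof}
By Chebyshev's inequality, the average of $\lambda_j\lambda_j'$ over a random batch of size $m$ is at least $I/(2K)$ except with probability $C/m$. Similarly, by (A1), all $q$ groups meet the hypothesis of Lemma \ref{lem:coarse} except with probability $Cq^2/n$. Condition on the splits and on the $n$ entries, one per row, used to choose cutpoints. We may assume that Lemma \ref{lem:coarse}(i) holds for all $q$ variables.

Let $\tau_j$ be the first cutpoint of variable $j$, and put $\gamma_{ij}=\lambda_j'\eta_i-\tau_j$. The matrix $\Gamma=(\gamma_{ij})$ has rank at most $k+1$ and is feasible if $C_1$ is large. Put $\Xi_{ij}=b_{ij}-\Phi(\gamma_{ij})$. These entries are bounded, and all but the $n$ conditioned ones are independent and centered. A matrix of bounded, independent, centered entries has operator norm $O_P(\sqrt n+\sqrt q)$, and the conditioned entries have Frobenius norm at most $\sqrt n$. With Hoeffding's inequality this gives
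\begin{equation}
\|\Xi\|_{\rm op}=O_P(\sqrt n),\qquad\max_i\Big|q^{-1}\sum_j\lambda_j\Xi_{ij}\Big|=o_P(1).\label{eq:xi}
\end{equation}
Comparing the objective at $\hat\Gamma$ and at $\Gamma$,
\[
\sum_{i,j}\int_{\gamma_{ij}}^{\hat\gamma_{ij}}\{\Phi(w)-\Phi(\gamma_{ij})\}\,dw\le\langle\Xi,\hat\Gamma-\Gamma\rangle\le2C_1\sqrt{nq}\,\|\Xi\|_{\rm op}=o_P(nq).
\]
Each integral is nonnegative, and it is bounded away from zero when $|\gamma_{ij}|\le L$ and $|\hat\gamma_{ij}-\gamma_{ij}|\ge1/L$, for any fixed $L$. The fourth moment bounds on $\Gamma$ and $\hat\Gamma$ then give $\|\hat\Gamma-\Gamma\|_F^2=o_P(nq)$.

The column means of $\Gamma$ are $-\tau_j$. Its centered version $(\lambda_j'\eta_i)$ has rank $k$, with nonzero singular values of order $\sqrt{nq}$. Wedin's perturbation theorem gives an orthogonal $O$ with $\|W-HO'/\sqrt n\|_F=o_P(1)$. Rotate the true parameters by $O$. Then $q^{-1}\sum_j(|\tilde\lambda_j-\lambda_j|^2+|\tilde\tau_j-\tau_j|^2)=o_P(1)$. By this and \eqref{eq:xi}, the gradient of the objective in \eqref{eq:start} is within $o_P(1)$ of
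\[
G_i(\eta)=q^{-1}\sum_j\lambda_j\{\Phi(\lambda_j'\eta-\tau_j)-\Phi(\lambda_j'\eta_i-\tau_j)\},
\]
uniformly over $i$ and $|\eta|\le R+2$.

Let $e$ be the unit vector in the direction $\tilde\eta_i-\eta_i$. Since $\Phi$ is increasing, with derivative bounded below on bounded sets,
\[
e'G_i(\tilde\eta_i)\ge c\,q^{-1}\sum_j(\lambda_j'e)^2\min(1,|\tilde\eta_i-\eta_i|)\ge c\min(1,|\tilde\eta_i-\eta_i|).
\]
The derivative of the objective at $\tilde\eta_i$ in direction $e$ is zero if $i\in\cW$, because the minimum is interior. It is nonpositive if $|\eta_i|\le R$, because $\eta_i$ is feasible. In both cases $|\tilde\eta_i-\eta_i|=o_P(1)$ uniformly in $i$, which proves both claims.
\end{proof}

For large $R$, (A1) shows that the sum of $x_ix_i'$ over $\{i:|\eta_i|\le R\}$ is at least $\frac34nI$. With probability tending to one, each fold therefore has $m\ge n/11$ subjects and $\sum\tilde x_i\tilde x_i'\succeq mI/2$, where $\tilde x_i=(1,\tilde\eta_i')'$. In particular Lemma \ref{lem:coarse} applies to each fold. If $c_1$ is small, the sum over the remaining subjects stays above $mI/4$ while the tuples are extracted. By the Cauchy--Binet formula every extracted tuple has squared determinant at least $4^{-k-1}$. Consequently
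\begin{equation}
\text{the average of }\tilde x_i\tilde x_i'\text{ over any fold or block is at least }cI.\label{eq:design}
\end{equation}
Also, since $\sum1/p_\nu\to0$, the average of $\lambda_j\lambda_j'$ is at least $I/(2K)$ in every batch with probability tending to one. From now on we condition on the splits and the starting batch, and assume these events.

Let $\varepsilon_*$ be a small constant. Call a pair $(\tilde H,H)$ of arrays on $\cW$ \emph{admissible} if $H$ is the image of the true scores under an affine map whose coefficients are within $\varepsilon_*$ of those of $\eta\mapsto O\eta$, and $\Delta=H-\tilde H$ has $\sn\Delta\le\varepsilon_*$. We express the true loadings and cutpoints in the coordinates of $H$. For admissible pairs \eqref{eq:design} still holds, and $\theta\in\Theta_M$ on $\cE$ if $C_1$ is large.

For bounded $\eta$ and $\theta\in\Theta_M$, all cell probabilities are bounded below. The Fisher information of \eqref{eq:probit} in the $M$ coordinates $\tau_m-\lambda'\eta$ is nonsingular, and so it is at least $cI$ by compactness. Thus
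\begin{equation}
\tilde E(u_i'h_i-v_i'\xi)^2\asymp\sum_{m=1}^M(\hat\lambda'h_i-\xi_\lambda'\tilde\eta_i+\xi_m)^2,\label{eq:fisher}
\end{equation}
where $\xi=(\xi_\lambda,\xi_1,\dots,\xi_M)$ and $\tilde E$ is expectation under $(\tilde\eta_i,\hat\theta)$. Taking $h_i=0$ and using \eqref{eq:design} shows that all the matrices $\bar V$ have bounded inverses.

\subsection{One variable}

Fix a variable and a rotation. Let $u_i^\circ=\mathbf 1_\cE\,\lambda E(\epsilon_i\mid c_i)$ for $i\in\cS_r$, and $u_i^\circ=0$ otherwise. On $\cE$ this is the gradient $u_i$ evaluated at the true parameters. Given the fold $\cW_r$, the $u_i^\circ$ are independent, centered and bounded.

\begin{lem}\label{lem:one}
For every sufficiently small constant $a_0>0$ one can choose $\varepsilon_*$ and $n_0$ so that the following holds. For every nonrandom admissible pair, with $\zeta=n^{-1/2}+\sn\Delta$,
\begin{gather}
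\sn{E(\psi-J\Delta)}\le C(\zeta\sn\Delta+e^{-cn}),\label{eq:bias}\\
E\sn{\psi-u^\circ}^2\le C\zeta^2,\qquad\max_i|EU_i-Eu_i^\circ u_i^{\circ\prime}|\le C\zeta.\label{eq:var}
\end{gather}
Moreover the event $\cE_1=\cE\cap\{|\hat\theta-\theta|\le a_0\}$ has probability at least $1-Ce^{-cn}$.
\end{lem}

\begin{proof}
No constant depends on $n_0$ until $n_0$ is chosen in Step 5.

\emph{Step 1: the nuisance estimate.} Put $t=\theta-\hat\theta$. By \eqref{eq:design} the averaged objective defining $\hat\theta$ is strongly convex on $\Theta_M$. On $\cE$, its gradient at $\theta$ is an average of independent, centered, bounded vectors plus $O(\sn\Delta)$, and $|t|$ is at most $C$ times the norm of this gradient. If $\varepsilon_*$ is small relative to $a_0$, it follows that
\begin{equation}
E(|t|^2\mathbf 1_\cE)\le C\zeta^2,\qquad P(\cE_1^c)\le Ce^{-c_2n}\label{eq:t}
\end{equation}
for some $c_2>0$.

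\emph{Step 2: an exact expansion.} Give power series the submultiplicative norm $\|f\|_\varrho=\sum_\alpha|f_\alpha|\varrho^{|\alpha|}$, with $\varrho\le1/2$. Then $\sum_a\|Q_af\|_\varrho\le\|f\|_\varrho/\varrho$. The functions $f_i$ and $\mu_s$ are bounded by $C$ on the complex unit polydisc. Cauchy's estimates and \eqref{eq:orders} give $\|f_i\|_\varrho\le C$ and $\|\mu_{s,a}-t_a\|_\varrho\le C\varrho^2$. So $\cN_s$ has norm at most $C\varrho$. Fix $\varrho$ to make this at most $1/2$. Then
\begin{equation}
\|L_s(x)f\|_\varrho\le\kappa|x|\,\|f\|_\varrho,\qquad\kappa=2/\varrho.\label{eq:L}
\end{equation}
If $f^*=(\mathrm{Id}+\cN_s)^{-1}f$, then $f^*(0)=f(0)$ and $f=f^*+\cN_sf^*=f(0)+\sum_a\mu_{s,a}Q_af^*$. At any fixed point $t$ with $|t|\le\varrho$ this says
\[
f(t)=f(0)+\{L_s(x)f\}(t)\qquad\text{for }x=\mu_s(t).
\]
Apply this identity successively for $s=1,\dots,D$, starting from $f_i$. Since $f_i(0)=0$,
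\begin{equation}
f_i(t)=T_i(\mu_1(t),\dots,\mu_D(t))+F(t)-F(0),\label{eq:tele}
\end{equation}
where $F=L_D(x_D)\cdots L_1(x_1)f_i$ with $x_s=\mu_s(t)$.

\emph{Step 3: the mean on $\cE_1$.} Condition on the folds $\cW_r$ and $\cW_{r+1}$, and suppose that $\cE_1$ holds. The $X_s$ are independent, and $EX_s=\mu_s(t)+O(\sn\Delta)$. Both $|EX_s|$ and $|\mu_s(t)|$ are at most $\beta=C(|t|+\sn\Delta)$. Take $a_0\le\varrho$ and $\varepsilon_*$ small enough that $\kappa\beta\le1/4$. By \eqref{eq:L}, the remainder $F(t)-F(0)$ in \eqref{eq:tele} is at most $C4^{-D}$.

Each term of $T_i$ is multilinear, so $ET_i(X_1,\dots,X_D)=T_i(EX_1,\dots,EX_D)$. The term with $s=1$ is identically zero, because $f_i$ vanishes to second order. Changing the arguments from $EX_s$ to $\mu_s(t)$ one at a time therefore changes $T_i$ by at most
\[
C\sn\Delta\sum_{s\ge2}s\kappa^s\beta^{s-1}\le C\beta\sn\Delta.
\]
Thus $ET_i=f_i(t)+O(\beta\sn\Delta+4^{-D})$.

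Now let $f_i(t,h)$ be the mean of $S_i$ under $(\tilde H+h,\hat\theta+t)$. Its derivative in $h$ at $(0,0)$ is $h\mapsto(Jh)_i$, and its second derivatives are bounded with respect to the norm $|t|+\sn h$. Hence $ES_i=f_i(t,\Delta)=f_i(t)+(J\Delta)_i+O(\beta\sn\Delta)$. Subtracting,
\begin{equation}
E\psi_i=(J\Delta)_i+O(\beta\sn\Delta+4^{-D})\label{eq:cmean}
\end{equation}
uniformly in $i$.

\emph{Step 4: the second moment on $\cE_1$.} With the same conditioning, the $L^2$ norm of $X_s$ is at most $\beta+C|\cD_s|^{-1/2}$. This is at most $1/(2\kappa)$ if $n_0$ is large, and for $s=1$ it is at most $\beta+Cn^{-1/2}$. By \eqref{eq:L},
\begin{equation}
\max_i|T_i|\le C\sum_{s=1}^D\prod_{l\le s}\kappa|X_l|.\label{eq:env}
\end{equation}
By independence, the right side has $L^2$ norm at most $C(\beta+n^{-1/2})$. The same bound holds for $\bar v_\cS$, and $\max_{i\in\cS}|u_i-u_i^\circ|\le C\beta$. So the conditional $L^2$ norm of $\sn{\psi-u^\circ}$ is at most $C(\beta+n^{-1/2})$. Also $U_i$ is within $C\beta$ of the conditional mean of $u_i^\circ u_i^{\circ\prime}$.

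\emph{Step 5: the complement of $\cE_1$.} Since $\hat\theta\in\Theta_M$ whenever $M\ge1$, the quantities $S_i$, $X_s$, $U_i$ and $\sn J$ are always bounded, and \eqref{eq:env} always holds. Thus $\sn\psi\le C_2^{D+1}$ for a constant $C_2>1$, and $D\le1+n/n_0$. Choose $n_0$ large enough for Step 4 and so that $C_2^{2/n_0}\le e^{c_2/2}$. By \eqref{eq:t}, the event $\cE_1^c$ then contributes at most $Ce^{-c_2n/2}$ to each expectation in the lemma. With $n_0$ fixed we have $D\ge cn$. Averaging \eqref{eq:cmean} and the bounds of Step 4 by means of \eqref{eq:t} finishes the proof.
\end{proof}

\subsection{The updates}

Write $G=\hat J+\Pi$, and let $\hat U$ be block diagonal with $k\times k$ blocks $\hat U_i$.

\begin{lem}\label{lem:G}
Take $a_0$ small. Suppose that the current pair is admissible and that $\cE_1$ holds for every variable and rotation in the batch. Then $\hat J\Pi=0$, and
\begin{equation}
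G\succeq cI,\qquad cI\preceq\hat U\preceq CI,\qquad\text{every block of }G-\hat U\text{ is }O(1/n).\label{eq:G}
\end{equation}
For any symmetric $G$ and block diagonal $\hat U$ satisfying \eqref{eq:G}, every block of $G^{-1}-\hat U^{-1}$ is $O(1/n)$, and $\sn{G^{-1}}\le C$.
\end{lem}

\begin{proof}
By \eqref{eq:SJ}, $J$ is symmetric and $h'Jh=\min_\xi\sum_{i\in\cS_r}\tilde E(u_i'h_i-v_i'\xi)^2$. Let $h^{(r)}$ be the residual from the least squares regression of $h_i$ on $(1,\tilde\eta_i)$ over $\cS_r$. By \eqref{eq:fisher},
\[
h'Jh\asymp\sum_{i\in\cS_r}(\hat\lambda'h_i^{(r)})^2 .
\]
In particular $J\Pi=0$. For small $a_0$ the batch average of $\hat\lambda\hat\lambda'$ is at least $cI$ in each rotation. Hence $\hat U\succeq cI$ and $h'\hat Jh\ge c\sum_r\|h^{(r)}\|^2$.

The sets $\cS_r$ and $\cS_{r+1}$ share a fold. By \eqref{eq:design}, their regression coefficients differ by at most $Cn^{-1/2}(\|h^{(r)}\|+\|h^{(r+1)}\|)$. Using the fit from $\cS_1$ on all of $\cW$ therefore gives $\|h-\Pi h\|^2\le C\sum_r\|h^{(r)}\|^2$, and so $G\succeq cI$. The other parts of \eqref{eq:G} follow directly from \eqref{eq:SJ} and \eqref{eq:design}.

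For the last claim put $Z=G-\hat U$. Then
\[
G^{-1}-\hat U^{-1}=\hat U^{-1}(ZG^{-1}Z-Z)\hat U^{-1},
\]
and each block row of $Z$ has Euclidean norm $O(n^{-1/2})$.
\end{proof}

Let $\bar u_i$ and $\bar\cI_i$ be formed from $u_i^\circ$ and $Eu_i^\circ u_i^{\circ\prime}$ over the final batch, in the way that $\bar\psi$ is formed from $\psi$.

\begin{lem}\label{lem:exp}
There is $c_0>0$, depending on $k,K,R,\delta$, with the following property. If $p/(\log n)^3\to\infty$ and $p\le e^{c_0n}$, there are random invertible affine maps $\cA x=Ax+a$ such that, in the original coordinates, $\bar\cI_i\succeq cI$ and
\[
\max_{i\in\cW}|\cA\hat\eta_i-\eta_i-\bar\cI_i^{-1}\bar u_i|=o_P(p^{-1/2}),\qquad\max_{i\in\cW}|A\hat\cI_i^{-1}A'-\bar\cI_i^{-1}|=o_P(1).
\]
\end{lem}

\begin{proof}
Let $c_0$ be half the smaller of the exponents $c$ in Lemma \ref{lem:one}. Each update uses new variables, so that lemma applies conditionally on the earlier batches as long as the current pair is admissible. The probability that any of the corresponding events $\cE_1$ fails is at most $Cpe^{-2c_0n}\to0$. The exponential term in \eqref{eq:bias} is $o(p^{-1/2})$.

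\emph{One update.} Write $(\Pi\Delta)_i=A_1\tilde\eta_i+a_1$, where $|A_1|+|a_1|\le C\sn\Delta$. Define a new affine image of the true scores by $\eta_i^+=\eta_i-A_1\eta_i-a_1$. Since $G\Pi=\Pi$, we have $G^{-1}\hat J=I-\Pi$. Also $\tilde\eta_i+\Delta_i-(\Pi\Delta)_i=\eta_i^++A_1\Delta_i$. So \eqref{eq:update} gives, in the norm $\sn\cdot$,
\begin{equation}
\tilde H^+-H^+=G^{-1}(\bar\psi-\hat J\Delta)+O(\sn\Delta^2).\label{eq:step}
\end{equation}
We control fluctuations by Nemirovski's inequality \citep{dumbgen}: independent centered vectors $\xi_j\in\R^m$ satisfy $E\sn{\sum_j\xi_j}^2\le C\log(2m)\sum_jE\sn{\xi_j}^2$, with $C$ universal.

\emph{The first $N$ updates.} We show by induction that, with probability tending to one, the pair after update $\nu$ is admissible with $\sn\Delta\le\varepsilon_\nu$ for every $\nu\le N$. Lemma \ref{lem:start} gives the case $\nu=0$. At update $\nu$ we start with $\sn\Delta\le2\varepsilon_\nu$. By \eqref{eq:bias} and Lemma \ref{lem:G}, the mean of $\bar\psi-\hat J\Delta$ and the quadratic term contribute to \eqref{eq:step} at most
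\[
C\{(n^{-1/2}+\varepsilon_\nu)\varepsilon_\nu+e^{-2c_0n}\}\le\varepsilon_\nu/2,
\]
provided $\varepsilon_0$ is small and $n$ is large. By \eqref{eq:var} and Nemirovski's inequality, the centered part contributes more than $\varepsilon_\nu/2$ with probability at most
\[
\frac{C\log n}{p_\nu\varepsilon_\nu^2}\le\frac{C}{(N+1-\nu)^2(\log n)^{1/4}}.
\]
These probabilities sum to $o(1)$. The affine map moves by at most $C\sum\varepsilon_\nu\le C\varepsilon_0$ in total, so admissibility is preserved if $\varepsilon_0$ is small.

\emph{The final update.} Condition on the earlier batches. Now $\sn\Delta\le\varepsilon_N\le2(\log n)^{3/4}/\sqrt p$. By Lemma \ref{lem:one} and Nemirovski's inequality,
\[
\sn{\bar\psi-\hat J\Delta-\bar u}=O_P\Big\{(n^{-1/2}+\varepsilon_N)\Big(\varepsilon_N+\sqrt{(\log n)/p}\Big)+e^{-2c_0n}\Big\}=o_P(p^{-1/2}),
\]
where we used $p/(\log n)^3\to\infty$. So \eqref{eq:step} gives $\hat H-H^+=G^{-1}\bar u+o_P(p^{-1/2})$.

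Let $\bar G$ and $\bar U$ be the expectations of $G$ and $\hat U$. The entries of $\bar u$, $\hat U$ and $n(G-\hat U)$ are averages of independent bounded variables. By Hoeffding's inequality they are all simultaneously within $O_P(\sqrt{(\log n)/p})$ of their means. Therefore $(\bar G,\bar U)$ satisfies \eqref{eq:G}, and
\[
\sn{(G^{-1}-\bar G^{-1})\bar u}=O_P((\log n)/p)=o_P(p^{-1/2}).
\]
By Lemma \ref{lem:G}, the nonrandom matrix $\bar G^{-1}-\bar U^{-1}$ has blocks of size $O(1/n)$. Given the fold $\cW_r$, the contribution of rotation $r$ to a coordinate of $(\bar G^{-1}-\bar U^{-1})\bar u$ is a sum of at most $np$ independent centered terms of size $O(1/(np))$. Hence
\[
\sn{(\bar G^{-1}-\bar U^{-1})\bar u}=O_P\big(\sqrt{(\log n)/(np)}\big)=o_P(p^{-1/2}).
\]
Finally, $\bar U_i=\bar\cI_i+O(n^{-1/2}+\varepsilon_N)$ by \eqref{eq:var}. It follows that $\bar\cI_i\succeq cI$, and that $\hat\eta_i-\eta_i^+=\bar\cI_i^{-1}\bar u_i+o_P(p^{-1/2})$ and $\hat U_i=\bar\cI_i+o_P(1)$ uniformly on $\cW$.

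Let $\cA$ carry $H^+$ back to the original scores. Its linear part is bounded, and is within $O(\varepsilon_N)$ of that of the map carrying $H$ back. Under a change of coordinates $\bar\cI_i^{-1}\bar u_i$ transforms as a difference of scores, and $\bar\cI_i^{-1}$ as a covariance matrix. Since $\varepsilon_N\sn{\bar u}=o_P(p^{-1/2})$, the lemma follows.
\end{proof}

\subsection{Removing the coarsening}\label{sec:diag}

Let $|\eta_i|\le R$. By Lemma \ref{lem:coarse}(ii), $\bar u_i$ is an average over the final batch of independent centered vectors $\tilde s_{ij}$ with $E|\tilde s_{ij}-s_{ij}|^2\le K^2\omega_R(\delta)+o(1)$. The same bound holds for each of the two rotations separately. The variables outside the final batch contribute $o_P(1)$ to $p^{-1/2}\sum_js_{ij}$ and $o(1)$ to $\cI_i$. So $|\bar\cI_i-\cI_i|\le C_R\,\omega_R(\delta)^{1/2}+o(1)$, where $C_R$ does not depend on $\delta$. The lower bound on $\cI_i$ does not depend on $\delta$ either. By Lemma \ref{lem:exp}, for small $\delta$ each remainder in \eqref{eq:main} is thus the sum of an $o_P(1)$ term and a term of $L^2$ norm at most $C_R\,\omega_R(\delta)^{1/2}$.

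For each large integer $m$ take $R=m$, and then take $\delta=\delta_m$ sufficiently small. Because $\log p=o(n)$, the condition $p\le e^{c_0n}$ holds eventually for these tuning constants. Hence there are integers $n_m$, which we may take strictly increasing, such that for $n\ge n_m$ each remainder exceeds $1/m$ with probability at most $1/m$, uniformly over $\cP$ and over $i$ with $|\eta_i|\le m$. Using $(R,\delta)=(m,\delta_m)$ for $n_m\le n<n_{m+1}$ proves Theorem \ref{thm:oracle}.\qed

\section{Proof of Corollary 1}

Let $l_j(x)$ be the oracle's log likelihood from $y_{ij}$ as a function of $x=\lambda_j'\eta$. Consider the $N(x,1)$ law restricted to the observed level set of $g_j$, which is an interval or a point. This law is log-concave with variance at most one. Its variance is $1+l_j''(x)$ and its third central moment is $l_j'''(x)$. So $-1\le l_j''\le0$, and $|l_j'''|$ is bounded by a universal constant. At the true value, $-El_j''=\mathrm{Var}\{E(\epsilon_{ij}\mid y_{ij})\}$.

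The log likelihood ratio of $\eta_i+h/\sqrt p$ to $\eta_i$ is therefore concave in $h$. Uniformly on compact sets it equals $h'Z-h'\cI_ih/2+o_P(1)$, where $Z=p^{-1/2}\sum_js_{ij}=O_P(1)$. By concavity it is bounded everywhere by $C-|h|$, with probability as close to one as we wish if $C$ is large. The prior density is bounded, continuous and positive. By dominated convergence, the posterior is within $o_P(1)$ in total variation of $N(\eta_i+\cI_i^{-1}Z/\sqrt p,(p\cI_i)^{-1})$. By \eqref{eq:main}, so is $N(\cA\hat\eta_i,A(p\hat\cI_i)^{-1}A')$.\qed

\section{Proof of Theorem 2}

\subsection{Upper bound}

Fix the tuning constants, with the radius large enough to cover the subjects in $d_R$ after the normalization of Appendix A. Let $c_0$ be the constant of Lemma \ref{lem:exp} with $2K$ in place of $K$. Keep $p'=\min(p,\lfloor e^{c_0n}\rfloor)$ randomly chosen variables. With probability tending to one they satisfy (A2) with constant $2K$. Since $E|\bar u_i|^2\le C/p'$, Lemmas \ref{lem:start} and \ref{lem:exp} give $d_R=O_P(p'^{-1/2})$. This is (a).

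\subsection{Lower bound}

Take $g_j(z)=\ind{z>0}$, and let the loadings cycle through the unit vectors $e_1,\dots,e_k$. Let $H^0$ have nearly equal numbers of rows at each of $0,e_1,\dots,e_k$. All the parameters below belong to $\cP$ when $K$ is large, and all their scores have norm at most 2. It suffices to prove the bounds $cp^{-1/2}$ and $e^{-Cn}$ separately.

We first record how the loss separates two arrays. Suppose that $H$ and $H^*$ differ only in the first column, by a vector $x$ with $|x|\le C\sqrt n$. Suppose also that the singular values of $[\mathbf 1,H]$ are at least $c\sqrt n$, and that the angle between $x$ and the column space of $[\mathbf 1,H]$ is at least $c$. Then all $k+2$ singular values of $[\mathbf 1,H,x]$ are at least $c|x|$. The column space of $[\mathbf 1,\hat H]$ has dimension at most $k+1$, so projecting $[\mathbf 1,H,x]$ onto it leaves a residual of Frobenius norm at least $c|x|$. That norm is at most $\sqrt n\{2d_R(\hat H,H)+d_R(\hat H,H^*)\}$. Thus, for every $\hat H$,
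\begin{equation}
\max\{d_R(\hat H,H),d_R(\hat H,H^*)\}\ge c|x|/\sqrt n.\label{eq:sep}
\end{equation}

\emph{The term $p^{-1/2}$.} Form at least $n/3$ disjoint pairs of equal rows of $H^0$. In each pair add $\beta$ to the first coordinate of one row and subtract it from the other, where $\beta=c_3/\sqrt p$. By the Varshamov--Gilbert bound there are $e^{cn}$ choices of signs whose pairwise differences satisfy $|x|\ge c\beta\sqrt n$. These differences are orthogonal to the columns of $[\mathbf 1,H^0]$, so \eqref{eq:sep} applies when $c_3$ is small. The pairwise Kullback--Leibler divergences are at most those of the latent Gaussian arrays, and so at most $2np\beta^2=2c_3^2n$. For small $c_3$, Fano's inequality gives the bound.

\emph{The term $e^{-Cn}$.} We construct two score arrays which, after mixing over the loadings, give exactly the same distribution of the data. This is a quantitative form of the linear independence argument of \citet{chamberlain}. The quantitative step uses an idea of \citet{gonchar}: a multivalued analytic function cannot be approximated too quickly by rational functions. Let
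\[
\varphi_\alpha(w)=\big(\Phi(w)^m,\ \Phi(w)^m\Phi(\alpha w)\big)_{0\le m\le n}\in\R^{2n+2},\qquad\Sigma_\alpha=\int_1^2\varphi_\alpha(w)\varphi_\alpha(w)'\,dw .
\]

\begin{lem}\label{lem:gram}
There are $\alpha_0\in(0,1)$ and $C_3<\infty$, not depending on $n$, such that $\Sigma_{\alpha_0}\succeq e^{-C_3n}I$.
\end{lem}

\begin{proof}
The entire function $\Phi$ is not affine, so it is not injective on $\mathbb C$. Choose $w_1\ne w_2$ with $\Phi(w_1)=\Phi(w_2)$. The function $\alpha\mapsto\Phi(\alpha w_1)-\Phi(\alpha w_2)$ has nonzero derivative at $0$, so it is nonzero at some $\alpha_0\in(0,1)$. The derivative of $\Phi$ never vanishes. Hence on a small closed disc $\mathbb D$ about $\Phi(w_1)$ there are two holomorphic local inverses $\sigma_1,\sigma_2$ of $\Phi$, with $|\Phi(\alpha_0\sigma_1)-\Phi(\alpha_0\sigma_2)|\ge c$ on $\mathbb D$. Let $\Omega$ be a closed disc about $0$ containing $[1,2]$, $\sigma_1(\mathbb D)$ and $\sigma_2(\mathbb D)$.

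For a unit vector $b$ write
\[
F(w)=b'\varphi_{\alpha_0}(w)=P_0(\Phi(w))+P_1(\Phi(w))\Phi(\alpha_0w),
\]
where $P_0,P_1$ are polynomials of degree at most $n$. For $x\in\mathbb D$, the two linear equations
\[
F(\sigma_l(x))=P_0(x)+P_1(x)\Phi(\alpha_0\sigma_l(x)),\qquad l=1,2,
\]
show that $|P_0(x)|+|P_1(x)|\le C\sup_\Omega|F|$. The coefficients of a polynomial of degree at most $n$ are bounded by $e^{Cn}$ times its supremum on $\mathbb D$. Since $|b|=1$, we get $\sup_\Omega|F|\ge e^{-Cn}$.

On the doubled disc $2\Omega$ we have $|F|\le e^{Cn}$. The two-constants theorem, applied in $2\Omega$ slit along $[1,2]$, gives a fixed $\gamma\in(0,1)$ with
\[
\sup_\Omega|F|\le\Big(\sup_{[1,2]}|F|\Big)^\gamma\Big(\sup_{2\Omega}|F|\Big)^{1-\gamma}.
\]
Hence $\sup_{[1,2]}|F|\ge e^{-Cn}$. The derivative of $F$ is at most $e^{Cn}$ on $[1,2]$, so $b'\Sigma_{\alpha_0}b=\int_1^2F^2\ge e^{-Cn}$.
\end{proof}

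Let $H^\alpha$ be $H^0$ with its first row replaced by $\alpha e_1$. Replace each loading equal to $e_1$ by $w_je_1$, with the $w_j$ drawn independently from a density on $[1,2]$. The laws of the other variables do not depend on $\alpha$. For a variable with loading $we_1$, the first subject has success probability $\Phi(\alpha w)$, and every other subject has success probability $\Phi(w)$ or $1/2$. The probability of each response pattern is thus a linear function of $\varphi_\alpha(w)$, with coefficients that do not depend on $\alpha$.

Put $\alpha_1=\alpha_0+e^{-C_4n}$ with $C_4=C_3+1$, and define
\[
\rho(w)=1+\varphi_{\alpha_1}(w)'\Sigma_{\alpha_1}^{-1}\int_1^2(\varphi_{\alpha_0}-\varphi_{\alpha_1}).
\]
On $[1,2]$ we have $|\varphi_\alpha|\le C\sqrt n$ and $|\varphi_{\alpha_1}-\varphi_{\alpha_0}|\le C\sqrt n\,e^{-C_4n}$. For large $n$, Lemma \ref{lem:gram} then gives $\Sigma_{\alpha_1}\succeq\frac12e^{-C_3n}I$ and $|\rho-1|\le Cne^{-n}<1$. By construction
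\[
\int_1^2\varphi_{\alpha_1}\rho=\int_1^2\varphi_{\alpha_0}.
\]
One coordinate of $\varphi_\alpha$ is the constant 1, so $\rho$ is a probability density.

Consequently $H^{\alpha_0}$ with uniform $w_j$, and $H^{\alpha_1}$ with $w_j\sim\rho$, give the same law of the data for every $p$. The two arrays differ in a single entry, in a row of leverage $O(1/n)$, so \eqref{eq:sep} applies with $|x|=e^{-C_4n}$. Under one of the two mixtures, any estimator therefore has loss at least $ce^{-C_4n}/\sqrt n$ with probability at least $1/2$. A mixture probability is at most the supremum over fixed loadings, which completes the proof of (b).\qed

\end{document}
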